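# The Minimal Settling Time of a First-Order PIDE with Input Delay and Interior Recycle Can Depend on the Irrationality Exponent of the State Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong and Qi showed that a first-order hyperbolic partial integro-differential equation (PIDE) with input delay $D_1$, whose outlet value is recycled with delay $D_2$, can be stabilized in time $1+D_1+D_2$. This paper determines what remains of that result when the recycle is drawn at an interior point $a<1$. For a $C^2$ integral kernel $f$ with $f(a,1)\neq0$, the minimal null control time is computed exactly from the regularity of an exponential series. For every $a$, we construct a smooth $f$ and a recycle profile, depending continuously on $D_2>(1-a)/2$, for which the Hautus test holds and the minimal time is
$$D_2+\max\Big\{1+D_1,\ \tfrac{1-a}{2}(\mu+1)\Big\}.$$
Here $\mu$ is the irrationality exponent of $D_2/(1-a)$, and the time is infinite when this ratio is rational or Liouville. Whenever the minimal time is finite, a controller of the original form achieves finite-time stability if the input delay exceeds a threshold, and cannot if the input delay is below it.

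## 1. Introduction

First-order hyperbolic PIDEs are standard models of plug flow reactors. A feed line delays the input of such a process, and a recycle line delays its state. The backstepping design for the delay-free PIDE is due to [1], and the recycle delay is compensated in [2]. Zhong and Qi [3] treat both delays at once. Their recycle is drawn from the outlet, and their controller brings the system to rest at
$$t_{\mathrm F}=1+D_1+D_2,$$
with no relation imposed between the two delays.

Related results suggest that other recycle geometries should require only a spectral condition. For a scalar PIDE without delays, [4] ties finite-time stabilization to exact controllability, which it studies through the Fattorini–Hautus test. The minimal times known for one-dimensional balance laws are built from transport times [5,6]. For integral delay equations, [7,8] obtain stabilizing gains from spectral controllability and a nondegeneracy condition at the largest delay. Exponential stabilization of underactuated balance laws is derived from a Hautus condition and a robustness assumption in [9]. The test also characterizes null controllability once that property is known up to finite-dimensional spaces [10].

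Arithmetic obstructions are known in other settings. For parabolic equations, exponentially good rational approximations can create a positive minimal time [11,12]. For strings, Diophantine properties determine which data can be controlled [13,14]. They also enter the controllability of difference equations [15] and Bézout identities for exponential polynomials [16]. To our knowledge, no earlier hyperbolic example has a minimal time given by an irrationality exponent.

This paper changes the model of [3] in one respect: the recycle is drawn at a point $a<1$. The section downstream of $a$ then has its own modes $\lambda_n$, with real parts of order $-\ln|n|$. Each mode is excited both directly and through the recycle, and the two contributions can nearly cancel. Since $e^{\lambda_nt}$ decays like a power of $|n|$, a polynomially small remainder costs a definite amount of time.

The main difficulty is that the modes are closely spaced compared with their distance to the imaginary axis, so they cannot be treated one at a time. We collect them into one distribution and construct controls and gains by truncating it. The underlying expansion belongs to the theory of mean-periodic functions [17].

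The contributions, for $f\in C^2$ with $f(a,1)\neq0$, are as follows.

1. The minimal null control time is determined exactly (Theorem 1).
2. When this time is finite, controllers of the form used in [3] achieve finite-time stability above a threshold on $D_1$ and fail below it (Theorem 2). A longer input delay can therefore help.
3. For a family of plants that pass the Hautus test, the minimal time is an explicit function of the irrationality exponent of $D_2/(1-a)$ (Theorem 3). Moreover, a Baire-generic continuous recycle profile passes the test and admits no finite time (Proposition 1).

Section 2 states the problem, and Section 3 gives the transformation and the main results. Section 4 studies the characteristic functions. Section 5 proves Theorems 1 and 2, Section 6 contains the examples, and Section 7 concludes.

*Notation.* Let $\mathcal D=\{(x,\xi):0\le x\le\xi\le1\}$. The Dirac mass at $0$ is $\delta$, and $\mathcal E'$ is the space of compactly supported distributions on $\mathbb R$. For $h\in\mathcal E'$, set $\hat h(s)=\langle h,e^{-st}\rangle$. The distance to the nearest integer is $\|\cdot\|_{\mathbb Z}$. The constant $C>0$ may change from line to line.

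## 2. Problem statement

Let $0<a<1$ and $D_1,D_2>0$. For $x\in(0,1)$ and $t>0$, consider
$$u_t(x,t)=-u_x(x,t)+c(x)u(a,t-D_2)+\int_x^1f(x,\xi)u(\xi,t)\,d\xi, \tag{1}$$
$$u(0,t)=U(t-D_1). \tag{2}$$
The system of [3] is the case $a=1$. Write $\mathcal F$ for the integral operator in (1), and set
$$y(t)=u(a,t),\qquad \ell=1-a,\qquad t_0=a+D_1,\qquad \Lambda=1+D_1=t_0+\ell .$$

As in [3], the state at time $t$ consists of $u(\cdot,t)$, $U|_{(t-D_1,t)}$ and $y|_{(t-D_2,t)}$, each in $L^2$. The system is *null controllable in time $T$* if every initial state can be steered to zero at time $T$ by some $U\in L^2(0,T)$. Let $T_{\min}$ be the infimum of such $T$, with $T_{\min}=\infty$ if there is none. No controller with locally square-integrable input, linear or not, settles all initial states before $T_{\min}$.

**Assumption 1.** The coefficients are real, $c\in C([0,1])$ with $c(0)=c(1)=0$, and $f\in C^2(\mathcal D)$ with $f(a,1)\ne0$.

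The hypothesis on $c$ is that of [3]. The hypothesis on $f$ is stronger, and it holds for the kernel $e^{x+\xi^2}$ simulated there.

For $s\in\mathbb C$, let $\Phi$ and $\Psi$ be the unique solutions on $[a,1]$ of the Volterra problems
$$\Phi'+s\Phi=\mathcal F\Phi,\quad \Phi(1)=1;\qquad \Psi'+s\Psi=\mathcal F\Psi+c,\quad \Psi(1)=0. \tag{3}$$
Define the characteristic functions
$$A(s)=1-e^{-sD_2}\Psi(a),\qquad B(s)=e^{-s\ell}\Phi(a). \tag{4}$$
Neither depends on $D_1$, and $B$ does not depend on $c$ or $D_2$. We use the condition

**(H)** $A$ and $B$ have no common zero.

**Remark 1.** Condition (H) is the Hautus test. Solve the resolvent equation backward from $x=1$, leaving the input free. It reduces to one scalar equation $A(s)\bar y-e^{s\ell}B(s)\bar z=r$ for the values $\bar y$ at $a$ and $\bar z$ at $1$. The number $r$ ranges over $\mathbb C$ as the right-hand side varies. Hence (H) says that the equation is always solvable.

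We absorb the input delay into the spatial domain. Put $I=(-D_1,1)$. For $x<0$, set $u(x,t)=U(t-D_1-x)$, $c(x)=0$ and $f(x,\cdot)=0$. Then (1) holds on $I$, with $u(-D_1,t)=U(t)$.

## 3. Backstepping transformation and main results

### 3.1. Backstepping transformation

Following [1], we remove the integral term by setting $u=\mathcal Tw$, where
$$\mathcal Tw(x)=w(x)+\int_0^{1-x}L(x+r,r)\,w(x+r)\,dr \tag{5}$$
and
$$L(\xi,r)=-\int_\xi^1\Big[f(\xi'-r,\xi')+\int_0^rf(\xi'-r,\xi'-\sigma)L(\xi',\sigma)\,d\sigma\Big]d\xi'. \tag{6}$$
Successive approximations give a bounded solution of (6), since the $j$-th term is at most $(\Lambda\sup|f|)^{j+1}r^j/j!$. On $\{0\le r\le\xi\le1\}$, equation (6) involves $f$ only on $\mathcal D$. Differentiating it twice shows that $L$ is $C^2$ there.

The Volterra operator $\mathcal T$ is invertible on $L^2(I)$. Differentiating (5) and using (6) gives
$$(\mathcal Tw)'=\mathcal Tw'+\mathcal F\mathcal Tw,\qquad w\in H^1(I). \tag{7}$$
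Put $\tilde c=\mathcal T^{-1}c$, $b(r)=L(a+r,r)$ for $r\in[0,\ell]$, and $\beta=\delta+b$. By (7) and density, the plant is equivalent to
$$w_t=-w_x+\tilde c(x)y(t-D_2),\qquad y(t)=\int w(a+r,t)\,\beta(dr). \tag{8}$$
Since $L(1,\cdot)=0$, equation (6) also gives $b(\ell)=0$ and $b'(\ell)=f(a,1)$. We denote by $\beta^{-1}$ the convolution inverse of $\beta$ supported in $[0,\infty)$. It equals $\delta$ plus a locally bounded function.

The inlet value is free in both systems, so we take $W=w(-D_1,\cdot)$ as the control. Let $z=w(1,\cdot)$ and $w_0=w(\cdot,0)$. We extend $W$ and $z$ by zero to $t<0$, $y$ by zero to $t<-D_2$, and $w_0$ and $\tilde c$ by zero outside $I$.

Integrating (8) forward along characteristics gives, for $t>0$,
$$y(t)=(\beta*W)(t-t_0)+\int w_0(a+r-t)\,\beta(dr)+\int_0^tm^-(\sigma)\,y(t-\sigma-D_2)\,d\sigma, \tag{9}$$
where $m^-(\sigma)=\int\tilde c(a+r-\sigma)\beta(dr)$. This equation is solved in steps of length $D_2$. It shows that the restriction $y^\circ$ of $y$ to $(-\infty,t_0)$ does not depend on the control. Since $\beta$ is invertible, every $L^2_{\rm loc}$ continuation of $y^\circ$ is produced by some control.

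Integrating backward from the outlet gives
$$w(x,t)=z(t+1-x)-\int_0^\infty\tilde c(x+\sigma)\,y(t+\sigma-D_2)\,d\sigma,\qquad t\ge0. \tag{10}$$
Thus the state vanishes for $t\ge T$ if and only if $z=0$ after $T$ and $y=0$ after $T-D_2$.

For $t<0$, the right-hand side of (10) equals $w_0(x-t)$. Now fix $x_0\in[-D_1,1)$, and let $\gamma$ be $\delta$ plus an $L^2$ function on $[0,1-x_0]$. Put $m_\gamma(\sigma)=\int\tilde c(x_0+r+\sigma)\gamma(dr)$ for $\sigma\geq0$, and $m_\gamma=0$ for $\sigma<0$. Integrating (10) against $\gamma$ gives
$$(\gamma*z)(t+1-x_0)-\int m_\gamma(\sigma)y(t+\sigma-D_2)\,d\sigma=\begin{cases}\int w(x_0+r,t)\,\gamma(dr),&t>0,\\[2pt] \int w_0(x_0+r-t)\,\gamma(dr),&t<0.\end{cases} \tag{11}$$

Take $x_0=a$ and $\gamma=\beta$, and write $m=m_\beta$ and $\alpha=\delta+m(D_2-\cdot)$. By (7), the solutions of (3) are $\Phi=\mathcal T[e^{s(1-\cdot)}]$ and $\Psi=-\mathcal T[\int_0^\infty\tilde c(\cdot+\sigma)e^{s\sigma}d\sigma]$. Therefore
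$$B=\hat\beta,\qquad A(s)=\hat\alpha(s)=1+e^{-sD_2}\int_0^\ell m(\sigma)e^{s\sigma}d\sigma . \tag{12}$$
Combining (8) and (11), we obtain
$$\alpha*y-(\beta*z)(\cdot+\ell)=\rho . \tag{13}$$
Here $\rho(t)=0$ for $t>0$, and $\rho(t)=y(t)-\int w_0(a+r-t)\beta(dr)$ for $t<0$. So $\rho$ is a compactly supported $L^2$ function determined by the initial state.

### 3.2. Main results

Lemma 1 below shows that the large zeros of $B$ form a sequence $\lambda_n$ with $\operatorname{Re}\lambda_n=-\frac2\ell\ln|n|+O(1)$. Define
$$\tau=\limsup_{|n|\to\infty}\frac{-\ln|A(\lambda_n)|}{|\operatorname{Re}\lambda_n|}. \tag{14}$$
If (H) holds and $\tau<\infty$, the series
$$\kappa(t)=\sum_{B(\lambda)=0}\operatorname*{Res}_{s=\lambda}\frac{e^{st}}{A(s)B(s)} \tag{15}$$
converges to a real distribution on $\mathbb R$. For $p\in\{2,\infty\}$, set
$$\tau_p=\inf\big\{t:\ \omega\mapsto\widehat{\varphi\kappa}(i\omega)\text{ is in }L^p(\mathbb R)\text{ for all }\varphi\in C_c^\infty(t,\infty)\big\}. \tag{16}$$
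Thus $\tau_2$ is the time after which $\kappa$ is locally square integrable. Both thresholds are independent of $D_1$. By Lemma 4 below, $\tau_\infty\le\tau$ and $\tau_\infty\le\tau_2\le\tau+\ell/4$.

**Theorem 1.** *Under Assumption 1, $T_{\min}<\infty$ if and only if (H) holds and $\tau<\infty$. In that case $T_{\min}\ge D_2+\tau$, and*
$$T_{\min}=\max\{t_{\mathrm F},\ D_2+\ell+\tau_\infty\}. \tag{17}$$

The controller of [3] has the form
$$U(t)=\int_0^1J(x)u(x,t)\,dx+\int_0^{D_2}G(r)y(t-r)\,dr+\int_0^{D_1}R(r)U(t-r)\,dr. \tag{18}$$
We allow arbitrary real $L^2$ gains $J,G,R$.

**Theorem 2.** *Suppose that Assumption 1 and (H) hold and that $\tau<\infty$.*

*(i) If $a+D_1>\tau_2$, there are gains for which every closed-loop solution vanishes for $t\ge t_{\mathrm F}$.*

*(ii) If $a+D_1<\tau_2$, then for every choice of gains some closed-loop solution never reaches zero.*

**Remark 2.** A buffer in the controller raises $D_1$ to any larger value without changing $\tau_2$. By (i), every settling time $T>\max\{t_{\mathrm F},D_2+\ell+\tau_2\}$ is therefore achieved by a linear time-invariant controller with finite memory.

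We define the irrationality exponent by
$$\mu(\theta)=1+\limsup_{q\to\infty}\frac{-\ln\|q\theta\|_{\mathbb Z}}{\ln q}\in[2,\infty]. \tag{19}$$
With this convention, $\mu=\infty$ for rational numbers as well as for Liouville numbers.

**Theorem 3.** *For every $a\in(0,1)$ there are $f\in C^\infty(\mathcal D)$ and a continuous map $D_2\mapsto c$ from $(\ell/2,\infty)$ to $C([0,1])$ with the following property. For all $D_1>0$ and $D_2>\ell/2$, Assumption 1 and (H) hold, and*
$$T_{\min}=D_2+\max\Big\{1+D_1,\ \frac\ell2\big(\mu(D_2/\ell)+1\big)\Big\}. \tag{20}$$
*If $\mu(D_2/\ell)<\infty$, then $\tau_2=\tau_\infty=\frac\ell2(\mu(D_2/\ell)-1)$. In particular, the controllers of Remark 2 then achieve every time $T>T_{\min}$.*

## 4. Analysis of the characteristic functions

Assumption 1 is in force throughout Sections 4 and 5. Fix a value of $\log f(a,1)$. For $\operatorname{Re}s<0$, put
$$\zeta(s)=\log f(a,1)-\ell s-2\operatorname{Log}(-s),$$
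where $\operatorname{Log}$ is the principal branch. The first lemma adapts the classical analysis of retarded root chains [18].

**Lemma 1.** *All but finitely many zeros of $B$ are simple and form a sequence $(\lambda_n)_{|n|\ge n_0}$ in $\operatorname{Re}s<-1$ with*
$$\zeta(\lambda_n)=2\pi in+o(1),\qquad \lambda_n=-\frac{2\pi in+2\ln|n|}{\ell}+O(1),\qquad B'(\lambda_n)\to\ell. \tag{21}$$
*Moreover, $|B(s)|\ge C^{-1}|e^{-\ell s}|/|s|^2$ on a sequence of circles $|s|=r_j\to\infty$.*

**Proof.** Let $Z(s)=f(a,1)e^{-\ell s}/s^2$, which equals $e^{\zeta(s)}$ for $\operatorname{Re}s<0$. Two integrations by parts give
$$B(s)=1+\frac{b(0)}s+\frac{b'(0)}{s^2}-Z(s)+\frac1{s^2}\int_0^\ell b''(r)e^{-sr}dr .$$
The last term is $O(|s|^{-2})$ for $\operatorname{Re}s\ge0$. It is $o(|Z|)$ for $\operatorname{Re}s\le0$, by the Riemann–Lebesgue lemma. Hence $B=1-Z+o(1+|Z|)$ as $|s|\to\infty$.

On the half-plane $\operatorname{Re}s<-4/\ell$ we have $|\zeta'+\ell|<\ell/2$, so $\zeta$ is bi-Lipschitz there. At the point $-(2\pi in+2\ln|n|)/\ell$, its value is $2\pi in+O(1)$. For large $|n|$, the contraction principle gives a solution $s_n$ of $\zeta(s_n)=2\pi in$ within a bounded distance of that point.

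Fix a small $\varepsilon>0$. Every large $s$ with $1/2\le|Z(s)|\le2$ lies in the above half-plane. Consequently
$$|1-Z|\ge C_\varepsilon^{-1}(1+|Z|)$$
for all large $s$ outside the discs $|s-s_n|<\varepsilon$. So $B$ satisfies the same bound there, with another constant. By Rouché's theorem, $B$ has exactly one zero $\lambda_n$ in each distant disc. Since $\varepsilon$ is arbitrary, $\lambda_n-s_n\to0$. Cauchy's estimate gives $B'(\lambda_n)=-\zeta'(\lambda_n)Z(\lambda_n)+o(1)\to\ell$.

Finally, only $O(r)$ of the $s_n$ have modulus at most $r$. For small $\varepsilon$, there are therefore arbitrarily large circles that avoid all the discs. ∎

By (21), $e^{|\operatorname{Re}\lambda_n|}$ grows polynomially in $|n|$. Hence $\hat\varphi(-\lambda_n)=O(|n|^{-M})$ for every test function $\varphi$ and every $M$. It follows that $\sum p_ne^{\lambda_nt}$ converges in distributions whenever $(p_n)$ is polynomially bounded. This applies to (15), because $\tau<\infty$ means that $1/A(\lambda_n)$ is polynomially bounded.

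Convolving such a residue series with $h\in\mathcal E'$ multiplies the function under the residue sign by $\hat h$. In particular, $\beta*\kappa=0$.

**Lemma 2.** *If $h\in\mathcal E'$ vanishes on $(T,\infty)$, then*
$$\beta^{-1}*h=\sum_{B(\lambda)=0}\operatorname*{Res}_{s=\lambda}\frac{e^{st}\hat h(s)}{B(s)}\qquad\text{on }(T-\ell,\infty). \tag{22}$$
*In particular, if $\hat h/B$ is entire, then $\beta^{-1}*h$ vanishes on $(T-\ell,\infty)$.*

**Proof.** Choose $\sigma_0$ with $\int|b(r)|e^{-\sigma_0r}dr\le1/2$. For $\varphi\in C_c^\infty(T-\ell,\infty)$, Laplace inversion gives
$$\langle\beta^{-1}*h,\varphi\rangle=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma_0}\frac{\hat h(s)\hat\varphi(-s)}{B(s)}\,ds .$$
For $\operatorname{Re}s\le\sigma_0$, the Paley–Wiener–Schwartz estimates give, for some $N$ and every $M$,
$$|\hat h(s)|\le C(1+|s|)^Ne^{-T\operatorname{Re}s},\qquad|\hat\varphi(-s)|\le C_M(1+|s|)^{-M}e^{(T-\ell)\operatorname{Re}s}.$$
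On the circles of Lemma 1, the integrand is thus $O(|s|^{N+2-M})$. Closing the contour to the left proves (22). ∎

**Lemma 3.** *Assume (H) and $\tau<\infty$. Let $h,\rho\in\mathcal E'$, with $h=0$ on $(T,\infty)$. The following are equivalent:*

*(a) $(A\hat h-\hat\rho)/B$ is entire;*

*(b) $\beta^{-1}*h=\kappa*\rho$ on $(T-\ell,\infty)$;*

*(c) $\beta^{-1}*h=\kappa*\rho$ on some half-line $(t,\infty)$.*

**Proof.** Under (a) and (H), the functions $\hat h/B$ and $\hat\rho/(AB)$ have the same principal parts at the zeros of $B$. Lemma 2 then gives (b), and (b) implies (c).

Assume (c) and convolve with $\alpha$. By Lemma 2, for large $t$,
$$\beta^{-1}*\alpha*h=\alpha*\kappa*\rho=\sum_{B(\lambda)=0}\operatorname*{Res}_{s=\lambda}\frac{e^{st}\hat\rho(s)}{B(s)}=\beta^{-1}*\rho .$$
So $\beta^{-1}*(\alpha*h-\rho)$ has compact support. Its transform is the quotient in (a). ∎

**Lemma 4.** *Assume (H) and $\tau<\infty$. Then $\tau_\infty\le\tau$, and*
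$$\tau_\infty\le\tau_2\le\inf\Big\{t:\sum_n|e^{t\lambda_n}/A(\lambda_n)|^2<\infty\Big\}\le\tau+\frac\ell4 .$$

**Proof.** Let $\varphi\in C_c^\infty(t,\infty)$. Up to a Schwartz function contributed by finitely many zeros,
$$\widehat{\varphi\kappa}(i\omega)=\sum_{|n|\ge n_0}\frac{\hat\varphi(i\omega-\lambda_n)}{A(\lambda_n)B'(\lambda_n)},\qquad |\hat\varphi(i\omega-\lambda_n)|\le\frac{C_M\,e^{t\operatorname{Re}\lambda_n}}{(1+|\omega-\operatorname{Im}\lambda_n|)^{M}} . \tag{23}$$
By (21), $\sum_n(1+|\omega-\operatorname{Im}\lambda_n|)^{-2}$ is bounded in $\omega$. Put $p_n=|e^{t\lambda_n}/A(\lambda_n)|$.

The sum in (23) is bounded if $(p_n)$ is bounded, which holds for $t>\tau$. By the Cauchy–Schwarz inequality, the sum is in $L^2$ if $(p_n)$ is square summable. This holds for $t>\tau+\ell/4$, since $|e^{t\lambda_n}|\asymp|n|^{-2t/\ell}$.

Finally, a compactly supported $L^2$ function has a bounded Fourier transform, so $\tau_\infty\le\tau_2$. ∎

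## 5. Settling time analysis

### 5.1. Minimal time

**Lemma 5.** *An initial state can be steered to zero in time $T>0$ if and only if some $y\in L^2(\mathbb R)$ equals $y^\circ$ on $(-\infty,t_0)$, vanishes after $T-D_2$, and makes $(A\hat y-\hat\rho)/B$ entire.*

**Proof.** If the state reaches zero at time $T$, extend the control by zero. Then $y$ and $z$ have compact support, and (13) gives $A\hat y-\hat\rho=e^{s\ell}B\hat z$.

Conversely, by (9), such a $y$ is produced by some control. By (13), $z(\cdot+\ell)=\beta^{-1}*(\alpha*y-\rho)$. The function $\alpha*y-\rho$ vanishes after $T$, so Lemma 2 shows that $z$ vanishes after $T$. By (10), the state is zero at time $T$. ∎

**Proof of Theorem 1.** In Steps 1–3, suppose that the system is null controllable in time $T$. Throughout, put $t_1=T-D_2-\ell$. Complex data are handled through their real and imaginary parts.

*Step 1: (H) holds and $\tau\le T-D_2$.* Take $w_0=0$ and a recycle history $y_0\in L^2(-D_2,0)$, so that $\rho=y_0$. Null controllability is an inclusion between the ranges of two bounded Hilbert space operators. By Douglas' lemma [19], the first operator factors boundedly through the second. Hence the null control can be chosen so that
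$$\|y\|_{L^2}\le C\|y_0\|_{L^2}. \tag{24}$$

Let $B(\lambda)=0$ and take $y_0(t)=e^{it\operatorname{Im}\lambda}$. By Lemma 5,
$$A(\lambda)\hat y(\lambda)=\hat y_0(\lambda)=\int_{-D_2}^0e^{-t\operatorname{Re}\lambda}dt>0 .$$
This proves (H). For $\lambda=\lambda_n$, it also gives, by (24),
$$|\operatorname{Re}\lambda_n|^{-1}\le C|A(\lambda_n)|\,e^{(T-D_2)|\operatorname{Re}\lambda_n|}.$$
Hence $\tau\le T-D_2$. Lemmas 3 and 5 now show that every null-controlled trajectory satisfies
$$\beta^{-1}*y=\kappa*\rho\qquad\text{on }(t_1,\infty). \tag{25}$$

*Step 2: $T\ge t_{\mathrm F}$.* Take $y_0=0$ and $w_0=\mathbf 1_{(-D_1,-D_1+\varepsilon)}$, with $0<\varepsilon<\min\{D_1,D_2\}$. Then $\rho=0$. By (9), $y$ vanishes before $t_0-\varepsilon$, so the recycle term vanishes before $t_0$. Therefore $y=\beta*\mathbf 1_{(t_0-\varepsilon,t_0)}$ on $(-\infty,t_0)$, and $\beta^{-1}*y=1$ on $(t_0-\varepsilon,t_0)$. By (25), $t_1\ge t_0$, which is $T\ge t_{\mathrm F}$.

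*Step 3: $t_1\ge\tau_\infty$.* Let $\varphi\in C_c^\infty(t_1,\infty)$. Choose $\varepsilon\in(0,D_2)$ and $\phi\in C_c^\infty(t_1,\infty)$ with $\phi=1$ on $\operatorname{supp}\varphi+[-\varepsilon,0]$. Then
$$\phi_\varepsilon(t)=\varepsilon^{-1}\int_{-\varepsilon}^0\phi(t+r)\,dr$$
equals $1$ on $\operatorname{supp}\varphi$. Take $w_0=0$ and $y_0(t)=\varepsilon^{-1}e^{i\omega t}\mathbf 1_{(-\varepsilon,0)}(t)$. By (25),
$$\widehat{\phi_\varepsilon\kappa}(i\omega)=\langle\kappa*y_0,\phi e^{-i\omega t}\rangle=\langle\beta^{-1}*y,\phi e^{-i\omega t}\rangle .$$
By (24), this is bounded uniformly in $\omega$. The Fourier transform of $\varphi\kappa=\varphi\cdot\phi_\varepsilon\kappa$ is the convolution of this bounded function with a Schwartz function, so it is bounded too. Hence $t_1\ge\tau_\infty$.

*Step 4: sufficiency.* Assume (H) and $\tau<\infty$, and let $T$ satisfy $t_1\ge t_0$ and $t_1>\tau_\infty$. Fix an initial state. Its function $\rho\in L^2$ is supported in an interval $[-r_0,0]$.

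For any $t_2>t_1$, choose $\varphi\in C_c^\infty(\tau_\infty,\infty)$ equal to $1$ near $[t_1,t_2+r_0]$. Then $\kappa*\rho=(\varphi\kappa)*\rho$ on $(t_1,t_2)$, and this lies in $L^2$ by Plancherel's theorem. We may therefore define a locally square-integrable function
$$\chi=\begin{cases}\beta^{-1}*y^\circ&\text{on }(-\infty,t_0),\\ 0&\text{on }(t_0,t_1),\\ \kappa*\rho&\text{on }(t_1,\infty).\end{cases}$$
Set $y=\beta*\chi$. Then $y=y^\circ$ before $t_0$. Since $\beta*\kappa=0$, we have $y=0$ after $t_1+\ell=T-D_2$. By Lemma 3, $(A\hat y-\hat\rho)/B$ is entire. Lemma 5 gives null controllability in time $T$, and (17) follows. ∎

### 5.2. Closed-loop system

**Proof of Theorem 2.** Since $\mathcal T$ is invertible, the laws (18) are exactly the laws
$$\int w(r-D_1,t)\,\gamma(dr)=(G*y)(t),\qquad \gamma=\delta-k,$$
with $k\in L^2(0,\Lambda)$ and $G\in L^2(0,D_2)$. Together with (8) and (9), such a law is a Volterra system of the second kind for $(W,y)$. The closed loop is therefore well posed.

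Apply (11) with $x_0=-D_1$, and put $P=m_\gamma(D_2-\cdot)+G$. This function has compact support in $(-\infty,D_2]$. We get
$$(\gamma*z)(\cdot+\Lambda)-P*y=\rho_2, \tag{26}$$
where $\rho_2$ has compact support in $(-\infty,0]$. Up to the factor $e^{s\Lambda}$, the determinant of the system (13), (26) is
$$\Delta(s)=A(s)\hat\gamma(s)-e^{-st_0}B(s)\hat P(s). \tag{27}$$
As in [8], we choose the gains so as to cancel the distributed terms of this function.

Inserting the definitions of $m$ and $m_\gamma$ gives
$$\Delta=\hat\gamma-\iint\!\int_{r-D_1}^{a+r'}\tilde c(\xi)\,e^{-s(D_2+r+r'+a-\xi)}\,d\xi\,\beta(dr')\,\gamma(dr)-e^{-st_0}B\hat G .$$
The delay $D_2+r+r'+a-\xi$ lies between $D_2+r$ and $D_2+r'+t_0$. Hence the triple integral is the transform of $\int Q(\cdot,r)\gamma(dr)$, for a bounded real kernel $Q$ independent of the gains. This kernel vanishes unless $\min\{r,t_0\}\le t\le t_{\mathrm F}$. Thus
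$$\Delta=1-\hat d-e^{-st_0}B\hat G,\qquad d(t)=k(t)+Q(t,0)-\int_0^\Lambda Q(t,r)k(r)\,dr, \tag{28}$$
with $d\in L^2(0,t_{\mathrm F})$.

**Case (i)** $t_0>\tau_2$. For $t<t_0$, the integral in (28) runs over $r\le t$ only. So the equation $d=0$ on $(0,t_0)$ is a Volterra equation, with a solution $k_0\in L^2(0,t_0)$.

Let $\chi$ equal $\beta^{-1}*(\delta-k_0)$ on $(-\infty,t_0)$ and $\kappa$ on $(t_0,\infty)$. Since $t_0>\tau_2$, the difference $\chi-\delta$ is locally square integrable. Define $\gamma=\beta*\chi=\delta-k$. Then $k=k_0$ on $(0,t_0)$, and $k=0$ after $t_0+\ell=\Lambda$ because $\beta*\kappa=0$.

By Lemma 3 with $\rho=\delta$, the function $(A\hat\gamma-1)/B$ is entire. By (27) and (28), so is $\hat d/B$. Now $d$ is supported in $[t_0,t_{\mathrm F}]$, so Lemma 2 shows that $\beta^{-1}*d$ is supported in $[t_0,t_0+D_2]$. The choice
$$G=-(\beta^{-1}*d)(\cdot+t_0)\in L^2(0,D_2)$$
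then gives $\Delta\equiv1$.

All distributions in (13) and (26) have supports bounded from the left, so we may eliminate by convolution. This yields
$$y=\gamma*\rho+(\beta*\rho_2)(\cdot-t_0),\qquad z(\cdot+\Lambda)=\alpha*\rho_2+P*\rho .$$
Thus $y=0$ after $\Lambda=t_{\mathrm F}-D_2$, and $z=0$ after $\Lambda+D_2=t_{\mathrm F}$. By (10), the state vanishes for $t\ge t_{\mathrm F}$.

**Case (ii)** $t_0<\tau_2$. Suppose that, for some gains, every solution reaches zero. If $\Delta(s_0)=0$, the homogeneous versions of (13) and (26) have a nonzero solution $(y,z)=(\bar y,\bar z)e^{s_0t}$. Through (10), it defines a complex closed-loop solution whose real or imaginary part never reaches zero. Hence $\Delta$ has no zeros.

An entire function of exponential type without zeros has the form $e^{c_1s+c_2}$. By (28), $\Delta(i\omega)\to1$ as $\omega\to\pm\infty$, so $\Delta\equiv1$. By (27), $(A\hat\gamma-1)/B$ is then entire. Lemma 3 gives $\kappa=\beta^{-1}*\gamma$ on $(t_0,\infty)$, where the right-hand side is locally square integrable. So $\tau_2\le t_0$, a contradiction. ∎

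## 6. Examples

### 6.1. An arithmetic settling time

**Proof of Theorem 3.** Fix $\eta\in C_c^\infty(-\ell/2,\ell/2)$ with $0\le\eta\le1$ and $\eta=1$ near $0$. Put $\theta=D_2/\ell$ and $\nu=2\theta>1$, and define
$$f(x,\xi)=\eta(x-a)\,\eta(1-\xi),\qquad c(x)=-\frac{(x-a)_+^{\nu-1}}{\Gamma(\nu)}\,\eta(x-a)+\psi(x-a). \tag{29}$$
Here $\psi$ is a smooth function supported in $[\ell/8,\ell/4]$. It is chosen in Step 2 and does not depend on the delays. Assumption 1 holds with $f(a,1)=1$, and $c$ depends continuously on $D_2$.

*Step 1: the characteristic functions.* Set
$$E_\nu(s)=\frac1{\Gamma(\nu)}\int_0^\infty r^{\nu-1}\eta(r)e^{sr}dr .$$
On $[a+\ell/2,1]$, both $c$ and $f(x,\cdot)$ vanish, so (3) gives $\Phi=e^{s(1-x)}$ and $\Psi=0$ there. On $[a,a+\ell/2]$, it follows that $\mathcal F\Phi=\eta(x-a)E_1(s)$ and $\mathcal F\Psi=0$. Integrating (3), we find
$$B(s)=1-e^{-s\ell}E_1(s)^2,\qquad A(s)=1-e^{-sD_2}\big(E_\nu(s)-\hat\psi(-s)\big). \tag{30}$$

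For $\operatorname{Re}s\le-1$ and every $M$, repeated integration by parts gives
$$E_\nu(s)=(-s)^{-\nu}+O(|s|^{-M}),\qquad\hat\psi(-s)=O(|s|^{-M}),$$
and the first formula also holds for $\nu=1$. The factors $e^{-\ell\lambda_n}$ and $e^{-D_2\lambda_n}$ grow only polynomially. Take $\log f(a,1)=0$. Then $B(\lambda_n)=0$ and (21) imply $\zeta(\lambda_n)=2\pi in+O(|n|^{-M})$. Since $e^{-sD_2}(-s)^{-\nu}=e^{\theta\zeta(s)}$, we conclude that
$$A(\lambda_n)=1-e^{2\pi in\theta}+O(|n|^{-M})\qquad\text{for every }M. \tag{31}$$

*Step 2: one $\psi$ gives (H) for all $D_2$.* By (30), a zero $\lambda$ of $B$ is a zero of $A$ exactly when
$$\hat\psi(-\lambda)=E_{2D_2/\ell}(\lambda)-e^{\lambda D_2}. \tag{32}$$
Let $\psi$ range over the Fréchet space of real smooth functions supported in $[\ell/8,\ell/4]$.

Suppose that $\lambda$ is not real. Then $\psi\mapsto\hat\psi(-\lambda)$ is a continuous real-linear map onto $\mathbb C$, hence open. As $D_2$ varies, the right-hand side of (32) traces a smooth curve, which is meagre in $\mathbb C$. So the set of $\psi$ satisfying (32) for some $D_2$ is meagre.

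On the real axis, $e^{-s\ell/2}E_1(s)$ decreases strictly from $\infty$ to $0$. Thus $B$ has exactly one real zero $\lambda_*$. Since $E_\nu(\lambda_*)\le e^{|\lambda_*|}$ for all $\nu>1$, equation (32) fails at $\lambda_*$ on the nonempty open set $\{\psi:\hat\psi(-\lambda_*)>e^{|\lambda_*|}\}$.

The zeros of $B$ are countable. By Baire's theorem, this open set contains a $\psi$ for which (H) holds for every $D_2>\ell/2$.

*Step 3: the upper bound.* Write $\mu=\mu(\theta)$. If $\mu=\infty$, then (31) gives $\tau=\infty$, and $T_{\min}=\infty$ by Theorem 1. Assume from now on that $\mu<\infty$. After increasing $n_0$, (31) gives $|A(\lambda_n)|\asymp\|n\theta\|_{\mathbb Z}$. In particular, $\tau<\infty$.

Let $v>\mu-1$, so that $\|n\theta\|_{\mathbb Z}\ge C^{-1}n^{-v}$ for all $n\ge1$. The points $n\theta$, $0\le n\le N$, are then $C^{-1}N^{-v}$-separated modulo $1$. Hence
$$\sum_{n=1}^N\|n\theta\|_{\mathbb Z}^{-2}\le CN^{2v}.$$
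Summing over dyadic blocks, we see that $\sum_{n\geq1} n^{-4t/\ell}\|n\theta\|_{\mathbb Z}^{-2}$ converges for $t>\ell v/2$. Lemma 4 yields $\tau_2\le\frac\ell2(\mu-1)$.

*Step 4: the lower bound.* Let $0<t<t'<\frac\ell2(\mu-1)$, and choose $v$ with $2t'/\ell<v<\mu-1$. There are infinitely many $q$ with $\|q\theta\|_{\mathbb Z}\le q^{-v}$. We claim that, uniformly in these $q$,
$$\|(q+j)\theta\|_{\mathbb Z}\ge C^{-1}|j|^{-\mu^2/v}\qquad(j\ne0,-q). \tag{33}$$

To see this, fix $c_0>0$ with $\|j\theta\|_{\mathbb Z}\ge c_0|j|^{-\mu}$ for all $j\ne0$. If $c_0|j|^{-\mu}\ge2q^{-v}$, the triangle inequality gives $\|(q+j)\theta\|_{\mathbb Z}\ge\frac{c_0}2|j|^{-\mu}$. Otherwise $|q+j|\le C|j|^{\mu/v}$, and we use $\|(q+j)\theta\|_{\mathbb Z}\ge c_0|q+j|^{-\mu}$. Both cases give (33).

Take a nonzero $\varphi\in C_c^\infty(t,t')$ with $\varphi\ge0$, and evaluate (23) at $\omega=\operatorname{Im}\lambda_q$. By (21) and (33), the term $n=q+j$ with $j\neq0$ is $O(|j|^{\mu^2/v-M})$. For large $M$, these terms therefore sum to $O(1)$, uniformly in $q$. The term $n=q$ has modulus at least
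$$C^{-1}q^{v}\int\varphi(r)e^{r\operatorname{Re}\lambda_q}dr\ \ge\ C^{-1}q^{\,v-2t'/\ell},$$
which tends to infinity. So $\widehat{\varphi\kappa}$ is unbounded on the imaginary axis, and $\tau_\infty\ge t$.

Together with Step 3 and Lemma 4, this gives $\tau_\infty=\tau_2=\frac\ell2(\mu-1)$. Formula (20) now follows from (17). ∎

For a concrete case, take $a=1/5$ and $D_1=1/10$. Rational scaling preserves $\mu$, so (20) becomes
$$T_{\min}=D_2+\tfrac25\big(\mu(D_2)+1\big),\qquad\text{whereas}\quad t_{\mathrm F}=D_2+1.1 .$$
For $D_2=1$, no finite time suffices. For $D_2=\sqrt2$, we have $\mu=2$ and $T_{\min}=\sqrt2+1.2$. In the latter case no controller (18) achieves finite-time stability, but one does once the input delay is raised above $0.2$.

Every value in $[2,\infty]$ is the irrationality exponent of a dense set of numbers [20]. Hence, in this concrete case, $T_{\min}-D_2$ takes every value in $[1.2,\infty]$ on every interval of admissible delays.

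**Remark 3.** Smoothness does not remove the obstruction. If $\nu$ is an integer, then $c$ is smooth on $[a,1]$. It can be replaced on $[0,a)$ by a smooth extension vanishing at $0$, without changing $A$ or $B$. Since $\theta$ is rational, this gives $C^\infty$ coefficients satisfying (H) with $T_{\min}=\infty$.

### 6.2. Regular and generic recycle profiles

The next result keeps $f$ and both delays fixed. Let $\mathcal C=\{c\in C([0,1]):c(0)=c(1)=0\}$, with the supremum norm.

**Proposition 1.** *Fix $a\in(0,1)$, $D_1,D_2>0$, and $f$ as in Assumption 1.*

*(i) Let $c\in\mathcal C\cap C^1$ satisfy $c(a)\ne0$ and (H). Then $T_{\min}=t_{\mathrm F}$, except possibly when both $2D_2=\ell$ and $c(a)^2=f(a,1)$.*

*(ii) For all $c$ in a residual subset of $\mathcal C$, condition (H) holds and $T_{\min}=\infty$.*

**Proof.** The map $c\mapsto m$ is the restriction to $[a,1]$ followed by two invertible Volterra operators, which preserve the value at the right endpoint. It is thus a bounded linear map from $\mathcal C$ onto $\mathcal M=\{m\in C([0,\ell]):m(\ell)=0\}$. It preserves $C^1$ regularity, and $m(0)=(\mathcal T\tilde c)(a)=c(a)$.

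(i) Integration by parts gives $\int_0^\ell m(\sigma)e^{\lambda_n\sigma}d\sigma=-(c(a)+o(1))/\lambda_n$. By (12) and (21),
$$(A(\lambda_n)-1)^2=e^{(\ell-2D_2)\lambda_n}\Big(\frac{c(a)^2}{f(a,1)}+o(1)\Big).$$
Outside the excepted case, this tends to $0$, to $\infty$, or to a limit different from $1$. Hence $\liminf|A(\lambda_n)|>0$ and $\tau_\infty\le\tau\le0$. Theorem 1 gives $T_{\min}=t_{\mathrm F}$.

(ii) The map $c\mapsto m$ is open, so it suffices to work in $\mathcal M$. For each zero $\lambda$ of $B$, the condition $A(\lambda)=0$ defines a proper closed affine subset. Hence (H) holds on a residual set. The sets
$$O_N=\{m:\ |A(\lambda_n)|<n^{-N}\text{ for some }n\ge N\},\qquad N\geq n_0,$$
are open, and $\tau=\infty$ on their intersection. It remains to show that each $O_N$ is dense.

Let $m\in\mathcal M\cap C^1$. Add to it the function $(\ell-\sigma)\operatorname{Re}(\epsilon e^{-i\sigma\operatorname{Im}\lambda_n})$, with $\epsilon\in\mathbb C$. This changes $\int_0^\ell m\,e^{\lambda_n\sigma}d\sigma$ by
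$$\frac\epsilon2\int_0^\ell(\ell-\sigma)e^{\sigma\operatorname{Re}\lambda_n}d\sigma+\bar\epsilon\,O(1/n),$$
and the last integral is of exact order $1/\ln n$. By (12), the change needed to make $A(\lambda_n)=0$ is
$$-e^{\lambda_nD_2}-\int_0^\ell m\,e^{\lambda_n\sigma}d\sigma=O\big(n^{-2D_2/\ell}+n^{-1}\big).$$
For large $n$ it is achieved by some $\epsilon=\epsilon_n$, with $\epsilon_n\to0$. So $O_N$ is dense, and Theorem 1 completes the proof. ∎

## 7. Conclusion

The finite-time result of [3] relies on the recycle being drawn at the outlet. For an interior point, however close to the outlet, and a $C^2$ kernel with $f(a,1)\ne0$, the minimal time is given by (17). In the family (29), whose recycle profile varies with $D_2$, this time is governed by an irrationality exponent and can be infinite although the Hautus test holds. When the minimal time is finite, controllers of the original form need a sufficiently long input delay, which a buffer can supply.

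The results do not cover $f(a,1)=0$. They also leave open the borderline cases $T=D_2+\ell+\tau_\infty$ and $a+D_1=\tau_2$, and whether time-invariant feedback can approach $T_{\min}$ when $\tau_2>\max\{\tau_\infty,a+D_1\}$.
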